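\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Counts}{\operatorname{Counts}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\algbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}

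\title{Sampling the Transition Counts of Long Random Walks\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to simulate a long run of a Markov chain without taking its steps. Given a chain with $n$ states and $m$ nonzero transition probabilities, a start state and a length $t$, our algorithm samples the vector that records how many times each transition is used in $t$ steps. The output is within total variation distance $\epsilon$ of the exact joint law. When $t$ and $1/\epsilon$ are at most quasi-polynomial in $n$, the expected number of arithmetic operations is
\[
m\,2^{O(\sqrt{\log n\log\log n})}.
\]
The chain need not be reversible, irreducible or rapidly mixing. The counts determine the final state, the set of visited states and every additive functional of the run. The same bound holds for the total counts of quasi-polynomially many independent walks run to absorption, given a quasi-polynomial bound on the expected absorption time from every state. To our knowledge, no subquadratic algorithm was known even for polynomially long walks on sparse undirected graphs.

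The algorithm uses directed Laplacian solvers through two primitives. One samples the counts in time nearly linear in the size of the chain plus the trace of its Green's function. The other equips an absorbing chain with shortcuts, of nearly linear total size, that make this trace nearly linear.
\end{abstract}

\section{Introduction}

Computations with Markov chains are of two kinds. Some ask for an average, such as a stationary probability, an expected hitting time or an expected number of visits. These quantities solve linear systems. Cohen, Kelner, Peebles, Peng, Rao, Sidford and Vladu~\cite{CKP17} showed how to compute them in almost-linear time without assuming reversibility. Other computations ask for a \emph{sample} of what the chain does in one long run. Here the general methods are to take all $t$ steps, or to eliminate the states one at a time at a cost of up to $n^3$. Neither is close to linear. Simple random walk on a path already needs about $n^2$ steps to get from one end to the other.

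A long trajectory cannot be written down quickly, but it has a canonical summary: the number of times $N(e)$ that it uses each transition $e$. These counts are a sufficient statistic. Given the counts and the start, all consistent trajectories are equally likely, whatever the transition probabilities are~\cite{Whi55}. Together with the start, the counts tell us where the walk ended, which states it missed, and what reward it collected under any reward function.

One linear solve gives the expected counts of a walk run to absorption. Sampling the counts raises three further difficulties.

\begin{description}
\item[Exact conservation.] The counts form an integer flow. Some entries are huge while others are zero or one, and the fluctuations of all of them must cancel exactly at every state. A Gaussian approximation does not capture this law in total variation.

\item[Recurrence at many scales.] The number of visits to a state need not be concentrated. On a path it varies by as much as its mean, because of returns on every time scale between $1$ and $n^2$.

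\item[Recovering what a shortcut skips.] A solver lets us move a walk directly to its exit from a region. We must then account for the skipped steps, conditioned on the entry and exit points. The number of such conditional laws can be quadratic in the size of the region.
\end{description}

In this paper we overcome these difficulties and sample the counts in almost-linear time, for every Markov chain and every length up to quasi-polynomial. The auxiliary chains that we build are not reversible even when the input is. So directed Laplacian solvers are essential to the method even for undirected graphs.

\subsection{Previous Work}

\subsubsection{Directed Laplacians and Long Walks}

Cohen et al.~\cite{CKP16} reduced diagonally dominant systems to Eulerian ones. These were solved in almost-linear time in~\cite{CKP17} and in nearly linear time in~\cite{CKK18}. We use the resulting solver as a black box.

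For undirected graphs, Orecchia, Sachdeva and Vishnoi~\cite{OSV12} apply the heat kernel in nearly linear time, which gives the law of a continuous-time walk at a single time. For directed graphs, Ahmadinejad, Peebles, Pyne, Sidford and Vadhan~\cite{APPSV23} sparsify the $t$-step walk in time that depends polynomially on $1/\epsilon$. Neither result describes the joint law of the visits made along the way.

\subsubsection{Shortcuts and Elimination}

Shortcuts were used to sample random spanning trees of undirected graphs by Kelner and M\k{a}dry~\cite{KM09}, by M\k{a}dry, Straszak and Tarnawski~\cite{MST15}, and, in almost-linear time, by Schild~\cite{Sch18}. These algorithms are the closest precedent for Section~\ref{sec:shortcuts}. They need only the first entry to each vertex, so they discard the steps that they skip.

We choose shortcuts by random priorities, in the spirit of least-element lists~\cite{Coh97} and Thorup--Zwick clusters~\cite{TZ05}, with hitting probabilities in place of distances. We find many regions at once by solving systems on random subsets of their centers. Farfan, Ghadiri and Yang~\cite{FGY25} use a similar device for symmetric systems.

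In computational physics, path factorization~\cite{AB14} and subnetwork sweeping~\cite{Sweep26} accelerate simulation by eliminating states. In general they use dense factorizations, which take cubic time.

\subsubsection{Stacks of Instructions}

The representation of random walks by stacks of instructions goes back to Diaconis and Fulton~\cite{DF91} and underlies Wilson's algorithm~\cite{Wil96}. Friedrich and Levine~\cite{FL13} simulate growth models on the plane by executing a predicted number of instructions in bulk and then correcting the result. They rely on the least action principle~\cite{FLP10}. Section~\ref{sec:fire} starts from their idea. What we add is an iterated prediction scheme with a running-time bound for arbitrary chains.

Recent samplers for Eulerian tours~\cite{Ana26,Tours26} address the complementary task of putting given transitions in random order. Their running time is at least the length of the tour.

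\subsection{Our Results}

We count operations on real numbers. We assume that uniform, binomial, Poisson and gamma variables can be generated in constant expected time, as is standard in this model~\cite{Dev86}. Write
\begin{equation}\label{eq:time}
\mathcal{T}(m,n,\ell)=m\cdot 2^{O\left(\sqrt{\log n\,\log \ell}\;+\;\log^2\ell\right)}.
\end{equation}
For $\ell=\log^{O(1)}n$ this is $m2^{O(\sqrt{\log n\log\log n})}$.

\begin{theorem}[Walks of Fixed Length]\label{thm:main}
Suppose we are given a Markov chain with $n$ states and $m$ nonzero transition probabilities, a start state, an integer $t\ge1$ and $0<\epsilon\le1/2$. We can sample the transition counts of the first $t$ steps, within total variation distance $\epsilon$, in expected time $\mathcal{T}(m,n,\ell)$, where $\ell=2+\log(mt/\epsilon)$.
\end{theorem}

\begin{theorem}[Many Walks Run to Absorption]\label{thm:absorb}
Suppose we are given an absorbing chain with $n$ transient states and $m$ transitions, and a bound $s$ on the expected absorption time from every state. Suppose we are also given the number of walks to start at each state, $k\ge 1$ in all, and $0<\epsilon\le1/2$. We can sample the total transition counts of these independent walks, within total variation distance $\epsilon$, in expected time $\mathcal{T}(m,n,\ell)$, where $\ell=2+\log(msk/\epsilon)$.
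\end{theorem}

The following can therefore be sampled with the same accuracy and within the same time bounds.

\begin{itemize}
\item \textbf{Statistics of one run:} the state at time $t$, the set of visited states and the empirical distribution, jointly (Theorem~\ref{thm:main}).
\item \textbf{Hitting times:} the time and place of absorption of a walk, jointly with the reward collected before it (Theorem~\ref{thm:absorb}).
\item \textbf{Continuous-time chains:} all jump counts and occupation times up to time $T$. The role of $t$ is played by $T$ times the largest jump rate (Corollary~\ref{cor:ct}).
\end{itemize}

The algorithm does not return the order of the transitions. Its dependence on $\log t$ is quasi-polynomial, so we make no almost-linear claim for exponentially long walks.

It matters that we sample rather than compute probabilities. Estimating one entry of the $t$-step transition matrix to high precision in nearly linear time is posed as an open problem in~\cite{APPSV23}. We observe that, for general chains, an almost-linear algorithm for this task would detect triangles in almost-quadratic time (Proposition~\ref{prop:hard}).

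\subsection{Paper Overview}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation, states the solver that we use, and outlines the approach.
\item Section~\ref{sec:fire} gives a sampler whose cost is the trace of the Green's function.
\item Section~\ref{sec:shortcuts} constructs shortcuts that make this trace nearly linear.
\item Section~\ref{sec:recursion} combines the two and proves the main theorems.
\item Appendix~\ref{sec:hard} contains the reduction from triangle detection.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\noindent\textbf{Vectors and matrices:} Matrices are bold. Measures are row vectors and functions are column vectors. Inequalities between vectors are entrywise. We write $|x|$ for the $\ell_1$ norm of a vector and $a_+$ for $\max(a,0)$.

\medskip\noindent\textbf{The parameter $L$:} Throughout, $L$ is an integer larger than a suitable absolute constant. We assume that the size $m$, the lifetime bound $s$ and the number of walks $|\sigma|$, all defined below, are at most $e^L$. The notation $\Ot$ hides factors $L^{O(1)}$. We fix $L$ in Section~\ref{sec:solver}.

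\subsection{Absorbing Chains and Directed Laplacians}

\noindent\textbf{Absorbing chain:} There is a set $V$ of $n$ states and a sink $\partial\notin V$. An \emph{arc} $e=(x,y)$ has a tail $x\in V$, a head $y\in V\cup\{\partial\}$ and a probability $p_e$. The probabilities out of each state sum to one. Loops and parallel arcs are allowed, and the sink is reachable from every state. The \emph{size} $m\ge n$ is the number of arcs. We refer to the chain by its substochastic transition matrix $\mQ$ on $V$.

\medskip\noindent\textbf{Counts:} For $\sigma\in\mathbb{Z}_{\ge0}^V$, start $\sigma(v)$ independent walks at each $v$ and run them until they reach the sink. Let $N(e)$ be the total number of uses of arc $e$. We write $\Counts(\mQ,\sigma)$ for the law of $N$.

\medskip\noindent\textbf{Green's function:} The entry $\mG(x,v)$ of $\mG=(\mI-\mQ)^{-1}$ is the expected number of visits to $v$ by a walk from $x$. If $h_v(x)$ is the probability that this walk visits $v$, then
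\begin{equation}\label{eq:green}
\mG(x,v)=h_v(x)\,\mG(v,v)\le \mG(v,v).
\end{equation}

\noindent\textbf{Lifetime:} The \emph{lifetime} is the largest expected length of a walk, $\max_x\sum_v\mG(x,v)$. By~\eqref{eq:green} it is at most $\tr\mG$. If the lifetime is at most $s$, then $\tr\mG\le ns$, and the Markov property shows that the length $\tau$ of any walk satisfies
\begin{equation}\label{eq:tail}
\E\tau^2\le 2s^2\qquad\text{and}\qquad \Pr[\tau>4si]\le 2^{-i}\quad(i=1,2,\dots).
\end{equation}

We use the following solver.

\begin{theorem}[\cite{CKP16,CKP17,CKK18}]\label{thm:solver}
Let $\mM$ be an invertible $n\times n$ matrix with $m$ nonzero entries and diagonal $\mathbf{D}$, which is diagonally dominant by rows or by columns. Given $b$ and $0<\xi<1/2$, one can compute $x$ with $\|\mM x-b\|_2\le\xi\|b\|_2$, with probability at least $1/2$, in time $m\log^{O(1)}(n\kappa(\mathbf{D})\kappa(\mM)/\xi)$. Here $\kappa$ is the condition number.
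\end{theorem}

The matrix $\mI-\mQ$ is diagonally dominant by rows. Its diagonal entries lie in $[1/s,1]$, and $\|\mG\|_\infty\le s$. The same holds for its principal submatrices. We can check the residual and repeat on failure. So for any vector $b$ with entries of magnitude $e^{O(L)}$ and any constant $C$, we can compute $\mG b$ or $b^{\top}\mG$ to additive error $e^{-CL}$ in expected time $\Ot(m)$. We call this \emph{one solve}.

\subsection{Overview of Approach}

\subsubsection{Moving Walks in Bulk}

If we knew that the walks will leave a state $v$ at least $\Delta$ more times, we could generate those $\Delta$ departures at once from a multinomial distribution, before the walks arrive. One solve predicts the remaining number of departures from every state. The prediction is reliable while it is much larger than $\mG(v,v)$. We use it repeatedly to halve the work that remains. In the end each state $v$ needs only $\Ot(\mG(v,v))$ individual steps, however many walks there are.

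This costs $\Ot(m+\tr\mG)$. That is nearly linear on an expander with one absorbing vertex, but quadratic on a path.

\subsubsection{Shortcuts}

To lower the trace we give each state $c$ a region $A_c$, and let a walk at $c$ jump directly to its exit from $A_c$. We rank the states at random. The region $A_c$ contains the states from which the walk has a noticeable chance of reaching $c$ before any state of higher rank. Each state lies in polylogarithmically many regions, and the resulting chain has trace $\Ot(n)$.

The proof of the trace bound cannot afford to lose a constant factor at each scale. It rests on an exact identity. Take a sequence with $K$ distinct symbols, choose one of these symbols uniformly, and delete everything from its first occurrence to its last. The numbers of distinct symbols in the two remaining parts sum to $K-1$ on average.

\subsubsection{Recovering the Skipped Steps}

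All uses of the shortcut at $c$ begin at the same state, though they end in different places. Read backwards in time, they are independent walks of \emph{one} chain on $A_c$, started from their known endpoints. Recovering all the skipped steps is therefore a single instance of the original problem for each region. This is why we need a sampler that handles any number of walks at no extra cost.

To make these instances easier, we also interrupt shortcuts at a rate of $B/s$ per step. This multiplies the trace by about $B$ and divides the lifetime of the new instances by about $B$. Each level of the recursion increases the total size by a polylogarithmic factor. Balancing $B$ against the depth gives~\eqref{eq:time}.

\section{Sampling in Time Proportional to the Trace}\label{sec:fire}

The main result of this section is the following. The routine is in Figure~\ref{fig:fire}.

\begin{theorem}\label{thm:fire}
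The output of $\textsc{Fire}(\mQ,\sigma)$ is within total variation distance $e^{-5L}$ of $\Counts(\mQ,\sigma)$. Its expected running time is $\Ot(m+\tr\mG)$.
\end{theorem}

\subsection{Stacks and Safe Firing}

Give each state $v$ an infinite stack of independent random arcs out of $v$, and place $\sigma(v)$ chips on $v$. To \emph{fire} $v$ is to take the next arc from its stack and move one chip along it. We allow this even when $v$ has no chip, so the number of chips can be negative.

A vector $u\in\mathbb{Z}_{\ge0}^V$ records how many times each state has fired. It determines the resulting chip configuration $\sigma_u\in\mathbb{Z}^V$. Firing $v$ is \emph{legal} if $\sigma_u(v)>0$, and $u$ is \emph{stable} if $\sigma_u\le0$.

Running the walks one after another is a sequence of legal firings. It ends at a vector $u^*$ with $\sigma_{u^*}=0$, and the counts of the arcs it uses have law $\Counts(\mQ,\sigma)$. We call $u$ \emph{safe} if $u\le u^*$. The next lemma is the least action principle.

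\begin{lemma}\label{lem:least}
A legal firing takes a safe vector to a safe vector. The only vector that is both safe and stable is $u^*$.
\end{lemma}

\begin{proof}
If $u\le u'$ and $u(v)=u'(v)$, then $\sigma_u(v)\le\sigma_{u'}(v)$. So if $u'$ is stable, legal firings preserve the inequality $u\le u'$. Taking $u'=u^*$ gives the first claim. Applying the same observation to the legal sequence from $0$ to $u^*$ gives $u^*\le u'$ for every stable $u'$, and the second claim follows.
\end{proof}

Now suppose that some adaptive sequence of firings, legal or not, has reached $u$. Let $\cF$ be its history. Given $\cF$, the unread stack entries are still independent with their original laws. Define the \emph{forecast}
\[
r=\sigma_u\mG .
\]

Let $w$ count the further firings made by the following procedure. Choose a state with a positive number of chips, and move one chip from it for as long as this is legal. Repeat until the vector is stable. Each repetition is an initial part of a walk and lowers $|(\sigma_u)_+|$ by one. So~\eqref{eq:tail} gives
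\begin{equation}\label{eq:second}
\E\big[\,|w|^2\mid\cF\big]\le 2s^2\,|(\sigma_u)_+|^2 .
\end{equation}
If $u$ is safe, then $w=u^*-u$ and $\sigma_{u+w}=0$ by Lemma~\ref{lem:least}.

Since $\mG=\mI+\mQ\mG$, the vector $u+\sigma_u\mG$ is a martingale under firings. Its increments are bounded, so optional stopping gives
\begin{equation}\label{eq:mean}
\E[w\mid\cF]=r-\E[\sigma_{u+w}\mG\mid\cF]\;\ge\; r .
\end{equation}

\subsection{Accuracy of the Forecast}

The configuration $\sigma_u$ may have large entries of both signs, so $w(v)$ is not a sum of independent terms. We show that it is nevertheless concentrated if the forecast is dominated by the forecast of a nonnegative configuration.

\begin{lemma}[Forecast Accuracy]\label{lem:forecast}
Let $\nu=\mu\mG$ with $\mu\ge0$, and suppose that $r\le\nu$. Then for every $v\in V$,
\[
\Pr\left[\,u\text{ is safe and }\;|w(v)-r(v)_+|>\frac{\nu(v)}{8}\;\middle|\;\cF\right]
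\le 2\exp\left(-\frac{\nu(v)}{2000\,\mG(v,v)}\right).
\]
\end{lemma}

\begin{proof}
Write $g=\mG(v,v)$ and $h=h_v$, with $h(\partial)=0$. By~\eqref{eq:green}, $\mQ h=h-\one_v/g$. For $|a|\le1/4$ put $z=(1+a)/(1+a-a/g)$. Since $g\ge 1$, we have $|g\log z-a|\le4a^2$. Along the further firings $w'$, the quantity
\[
z^{w'(v)}\prod_{x\in V}\big(1+ah(x)\big)^{\sigma_{u+w'}(x)}
\]
is a positive martingale. Indeed, firing $x$ along an arc with head $y$ multiplies the product by $(1+ah(y))/(1+ah(x))$. This ratio has mean $1$ if $x\ne v$, and mean $1/z$ if $x=v$. If $u$ is safe, the final configuration is zero. Hence
\[
\E\big[z^{w(v)}\,\one_{\{u\text{ safe}\}}\mid\cF\big]\le\exp\big(\sigma_u\cdot\log(1+ah)\big).
\]

Write $\log(1+ay)=ay+f(y)$. On $[0,1]$ the function $f$ is concave and nonpositive, with $f(0)=0$ and $|f'|\le2a^2$. The linear term contributes $a\,\sigma_u\cdot h=ar(v)/g$. For the other term let $d=(\mI-\mQ)f(h)$. By Jensen's inequality,
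\[
d\;\ge\; f(h)-f(\mQ h)\;\ge\;-\frac{2a^2}{g}\one_v .
\]
We have $\sigma_u=r(\mI-\mQ)$ and $\mu=\nu(\mI-\mQ)$. Using $\mu\ge0$ and $\nu-r\ge0$,
\[
\sigma_u\cdot f(h)=\mu\cdot f(h)-(\nu-r)\cdot d\le\frac{2a^2}{g}\big(\nu(v)-r(v)\big).
\]
Therefore
\begin{equation}\label{eq:mgf}
\E\big[z^{w(v)}\,\one_{\{u\text{ safe}\}}\mid\cF\big]\le\exp\left(\frac{ar(v)+2a^2(\nu(v)-r(v))}{g}\right).
\end{equation}

For the upper tail take $a=1/112$. For the lower tail, which is empty unless $r(v)>\nu(v)/8$, take $a=-1/112$. In both cases the numerator in~\eqref{eq:mgf} is at most $ar(v)_++2a^2\nu(v)$. Since $r(v)_+\le\nu(v)$, Markov's inequality bounds each tail by
\[
\exp\left(\Big(-\frac{|a|}{8}+7a^2\Big)\frac{\nu(v)}{g}\right)=\exp\left(-\frac{\nu(v)}{1792\,g}\right).\qedhere
\]
\end{proof}

\subsection{The Sampler}

We need upper estimates of the diagonal of $\mG$, and we get them from Wilson's algorithm rooted at the sink. For fixed stacks, the number of steps that this algorithm takes from a state $v$ does not depend on the order in which it starts its walks~\cite{Wil96}. Starting at $v$ shows that this number is geometric with mean $\mG(v,v)$. In particular, it is at least $\mG(v,v)/2$ with probability at least $1/2$, and one run takes $\tr\mG$ steps in expectation.

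\begin{figure}[ht]
\algbox{
$\textsc{Fire}(\mQ,\sigma)$ \hfill ($C$ is a large absolute constant)
\begin{enumerate}
\item Run Wilson's algorithm $CL$ times with separate randomness. Let $\hat g(v)$ be twice the largest number of steps taken from $v$ in any run.
\item Compute $\tilde\nu$ within $1$ of $\nu=\sigma\mG$ in every entry. Set $u=0$.
\item For $j=0,\dots,3L$:
\begin{enumerate}
\item Let $\tilde\nu_j=2^{-j}\tilde\nu$ and $H_j=\{v:\tilde\nu_j(v)\ge CL\,\hat g(v)\}$.
\item Compute $\tilde r$ within $1$ of $\sigma_u\mG$ in every entry.
\item Using one multinomial sample for each $v\in H_j$, fire $v$ exactly
\[
\Delta(v)=\big\lfloor\min(\tilde r(v),\tilde\nu_j(v))-\tilde\nu_j(v)/4\big\rfloor_+\quad\text{times.}
\]
\item Make legal firings at states outside $H_j$, one at a time, until none is possible.
\end{enumerate}
\item Return the number of times each arc was used in Step 3.
\end{enumerate}}
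\caption{Sampling counts by firing in bulk.}\label{fig:fire}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:fire}]
Call a quantity \emph{negligible} if it is at most $e^{-\Omega(CL)+O(L)}$, with implied constants independent of $C$. Step 3(c) makes $e^{O(L)}$ firings in all. Legal firings increase neither the positive nor the negative part of the configuration. So every configuration has norm $e^{O(L)}$.

Let $u_j$ be the firing vector at the start of round $j$, with history $\cF_j$, forecast $r_j$ and further firings $w_j$. Put $\nu_j=2^{-j}\nu$. Let $\cA_j\in\cF_j$ be the event that $\hat g(v)\ge\mG(v,v)$ for all $v$ and $r_i\le\nu_i$ for all $i\le j$. As $r_0=\nu_0$, the event $\cA_0$ fails with negligible probability.

Let $\cB$ be the event that, for some round $j$, the event $\cA_j$ holds, $u_j$ is safe, and $|w_j(v)-r_j(v)_+|>\nu_j(v)/8$ for some $v\in H_j$. On $\cA_j$, every $v\in H_j$ has $\nu_j(v)\ge CL\,\mG(v,v)/2\ge32$. So Lemma~\ref{lem:forecast} shows that $\Pr[\cB]$ is negligible.

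\emph{Safety.} Suppose that $\cA_j$ holds, $\cB$ does not, and $u_j$ is safe. For $v\in H_j$,
\[
\big(r_j(v)-\nu_j(v)/4\big)_+-3\;\le\;\Delta(v)\;\le\;\big(r_j(v)-\nu_j(v)/8\big)_+\;\le\; w_j(v).
\]
Thus Step 3(c) preserves safety. Step 3(d) does too, by Lemma~\ref{lem:least}. By induction from $u_0=0$, on $\cA_j\setminus\cB$ the vector $u_{j+1}$ is safe and
\begin{equation}\label{eq:left}
w_{j+1}(v)=w_j(v)-\Delta(v)\le\tfrac38\nu_j(v)+3\qquad(v\in H_j).
\end{equation}

\emph{The forecast halves.} By~\eqref{eq:mean} and~\eqref{eq:left}, on $\cA_j$ we have, for $v\in H_j$,
\[
r_{j+1}(v)\le\tfrac38\nu_j(v)+3+\E[w_{j+1}(v)\one_{\cB}\mid\cF_{j+1}].
\]
The last term has negligible expectation, by~\eqref{eq:second} and Cauchy--Schwarz. So it is at most $1$ for all $v$, except with negligible probability. In that case $d=\nu_{j+1}-r_{j+1}$ is nonnegative on $H_j$.

On $U=V\setminus H_j$, Step 3(d) ensures that $\sigma_{u_{j+1}}\le0$. Hence $d(\mI-\mQ)=2^{-j-1}\sigma-\sigma_{u_{j+1}}$ is nonnegative on $U$. Together with $d\ge0$ on $H_j$, this gives $d_U(\mI-\mQ_{UU})\ge0$. The inverse of $\mI-\mQ_{UU}$ is nonnegative, so $d_U\ge0$. We conclude that $\Pr[\cA_j\setminus\cA_{j+1}]$ is negligible.

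\emph{Correctness.} The event $\cA_{3L}\setminus\cB$ thus fails with negligible probability, which is at most $e^{-5L}$ for large $C$. Since $\nu\le e^{2L}$, the set $H_{3L}$ is empty, and so the final vector is stable. On $\cA_{3L}\setminus\cB$ it is also safe, and therefore equals $u^*$.

\emph{Running time.} Step 1 takes expected time $\Ot(m+\tr\mG)$, and $\E\sum_v\hat g(v)=\Ot(\tr\mG)$. The solves and multinomial samples take expected time $\Ot(m)$. It remains to count the firings in Step 3(d).

As in~\eqref{eq:second}, their number has second moment $e^{O(L)}$. So the complement of $\cA_{3L}\setminus\cB$ makes a negligible contribution to its mean. On $\cA_j\setminus\cB$, round $j$ makes at most $\sum_{v\notin H_j}w_j(v)$ such firings. On the same event $\sigma_{u_j+w_j}=0$. The equality in~\eqref{eq:mean} now gives
\[
\E\Big[\one_{\cA_j}\sum_{v\notin H_j}w_j(v)\Big]\le\E\sum_{v\notin H_j}\nu_j(v)+e^{O(L)}\Pr[\cB]\le\E\sum_v\big(CL\,\hat g(v)+1\big)+1 .
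\]
This is $\Ot(\tr\mG)$, and there are $3L+1$ rounds.
\end{proof}

\section{Shortcuts with Nearly Linear Trace}\label{sec:shortcuts}

We now show that shortcuts can make the trace of any absorbing chain small.

\begin{definition}[Shortcut Chain]
A \emph{region system} assigns to each $c\in V$ a set $A_c\subseteq V$ containing $c$. One step of its \emph{shortcut chain} from $c$ runs the original walk from $c$ until it is first outside $A_c$, and moves to the position reached. We write $\mG^\circ$ for the Green's function of the shortcut chain.
\end{definition}

\begin{theorem}\label{thm:regions}
In expected time $\Ot(m)$, the routine $\textsc{BuildRegions}(\mQ)$ constructs a random region system such that
\begin{enumerate}
\item every state always lies in at most $L^{O(1)}$ regions, and
\item $\E\tr\mG^\circ=O(nL^3)$.
\end{enumerate}
\end{theorem}

\subsection{Constructing the Regions}

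Set
\[
\eta=L^{-3},\qquad a_j=\frac{(1+\eta)^j}{n},\qquad q_j=\eta a_j,\qquad R_j=\frac{10L}{a_j}.
\]
Let $J$ be the first index with $R_J<1$. Then $J\le4L/\eta$ and $q_jR_j=10\eta L$. Also $q_j<1$ for $j<J$, and $\sum_{i<j}q_i=a_j-1/n\le20L$ for $j\le J$.

We choose disjoint \emph{batches} $T_0,\dots,T_{J-1}$ in order. Write $S_j=T_0\cup\dots\cup T_{j-1}$. Each state outside $S_j$ joins $T_j$ independently with probability $q_j$. For any fixed set $X\subseteq V$ with $|X|>R_j$,
\begin{equation}\label{eq:miss}
\Pr[X\cap S_j=\emptyset]\le e^{-|X|(a_j-1/n)}\le e^{1-10L}.
\end{equation}

For $c\in T_j$, let $\psi_c(v)$ be the probability that a walk from $v$ visits $c$ before $S_j\cup\{\partial\}$. The routine in Figure~\ref{fig:regions} always ensures that $A_c\cap S_j=\emptyset$. Its aim is to ensure also that
\begin{equation}\label{eq:basin}
\psi_c(v)\le\eta\qquad\text{for all }v\notin A_c .
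\end{equation}

\begin{figure}[ht]
\algbox{
$\textsc{BuildRegions}(\mQ)$
\begin{enumerate}
\item Choose the batches. Set $A_c=\{c\}$ for all $c$, and $\rho=\eta/(200L)$. Name the states by bit strings of length $O(L)$.
\item For each $j<J$, repeat the following trial $20L/\rho$ times:
\begin{enumerate}
\item Form $T$ by keeping each state of $T_j$ independently with probability $\rho$.
\item For each position $i$ and bit $b$, use one solve to compute, within $\eta/10$, the probability $f_{i,b}(v)$ that a walk from $v$ first enters $T\cup S_j\cup\{\partial\}$ at a state of $T$ whose $i$th bit is $b$.
\item For each $v\notin S_j$, form the string whose $i$th bit maximizes the computed $f_{i,b}(v)$. If it names a state $c\in T$, add $v$ to $A_c$.
\end{enumerate}
\end{enumerate}}
\caption{Constructing the region system.}\label{fig:regions}
\end{figure}

There are $L^{O(1)}$ trials. Each uses $O(L)$ solves and adds each state to at most one region. This proves the running time and the first claim of Theorem~\ref{thm:regions}.

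\begin{lemma}\label{lem:basin}
With probability at least $1-e^{-6L}$, condition~\eqref{eq:basin} holds for every $c\in S_J$.
\end{lemma}

\begin{proof}
Fix $v$ and $j$. Let $Z$ be the number of distinct states of $T_j$ visited by a walk from $v$ before $S_j\cup\{\partial\}$. By~\eqref{eq:miss}, this part of the walk has at most $R_j$ distinct states, except with probability $e^{1-10L}$. Each of them is in $T_j$ independently with probability $q_j$. So, over both the walk and the batches,
\[
\Pr[Z\ge20L]\le e^{1-10L}+(q_jR_j)^{20L}\le3e^{-10L}.
\]
Apply Markov's inequality and a union bound over $v$ and $j$. Except with probability $3n^2Je^{-10L}\le e^{-7L}$, the conditional probability of $Z\ge20L$ given the batches is always at most $1/n$. In that case
\begin{equation}\label{eq:light}
\sum_{c\in T_j}\psi_c(v)=\E[Z\mid\text{batches}]\le21L\qquad\text{for all $v$ and $j$.}
\end{equation}

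Assume~\eqref{eq:light}, and fix $c\in T_j$ and $v$ with $\psi_c(v)>\eta$. In one trial, with probability at least $\rho/2$, we have both $c\in T$ and $\sum_{c'\in T\setminus\{c\}}\psi_{c'}(v)\le\eta/4$. The walk from $v$ then enters $T\cup S_j\cup\{\partial\}$ at $c$ with probability at least $3\eta/4$. It enters at another state of $T$ with probability at most $\eta/4$. So Step 2(c) recovers the name of $c$ and adds $v$ to $A_c$. The probability that all trials fail is at most $e^{-10L}$, and there are at most $n^2$ pairs $(c,v)$.
\end{proof}

\subsection{Bounding the Trace}

For the analysis, enlarge each $A_c$ with $c\in S_J$ by adding all states $v$ with $\psi_c(v)>\eta$. We always have $\tr\mG^\circ\le ns\le e^{2L}$. So by Lemma~\ref{lem:basin} this changes the expected trace by less than one. Now~\eqref{eq:basin} always holds. The regions of batch $j$ still avoid $S_j$, and they are determined without looking at later batches.

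The first step is an inequality that holds for every absorbing chain.

\begin{lemma}\label{lem:trace}
Order the states of an absorbing chain as $c_1,\dots,c_n$. The trace of its Green's function is at most the sum, over $i$, of the expected number of steps from $c_i$ to $\{c_1,\dots,c_{i-1},\partial\}$.
\end{lemma}

\begin{proof}
Let $\mG_i(x,v)$ count the expected visits to $v$ before $\{c_1,\dots,c_i,\partial\}$ is reached. Splitting at the first visit to $c_i$ gives $\mG_{i-1}(v,v)\le\mG_i(v,v)+\mG_{i-1}(c_i,v)$. Sum over $v$ and $i$, and use $\mG_n=0$.
\end{proof}

A walk visits at most about $R_j$ distinct states before it reaches $S_j$. The next lemma shows that the shortcut chain takes nearly that few steps in total.

\begin{lemma}[Time to Reach an Earlier Batch]\label{lem:climb}
Fix $c_0\in V$ and $j<J$, and condition on $c_0\in T_j$. The shortcut chain started at $c_0$ reaches $S_j\cup\{\partial\}$ in $O(LR_j)$ steps in expectation. The expectation is over the batches, the regions and the walk.
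\end{lemma}

\begin{proof}
Let $X_0,X_1,\dots,X_\tau$ be a walk of the original chain from $c_0$, independent of the batches and regions. The shortcut chain observes this walk at a subsequence of times. We reveal these times one batch at a time.

\emph{Pieces.} For $i=j,\dots,J$ we define a family of disjoint time intervals, called the \emph{level-$i$ pieces}. Each has the form $[a,b)$, where $a$ is an observed time and $b$ is the first time from $a$ onwards at which the walk is in $S_i\cup\{\partial\}$. At level $j$ there is one piece, with $a=0$.

We refine a level-$i$ piece $[a,b)$ as follows. Let $t_1$ be its first time at a state $c\in T_i$, and let $e_1$ be the first later time outside $A_c$. Then $e_1\le b$, because $A_c$ avoids $S_i$. Let $t_2$ be the first time in $[e_1,b)$ at a state of $T_i$, and continue in the same way. We call $t_1,\dots,t_U$ the \emph{uses} in the piece. The new pieces are
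\[
[a,t_1),\quad[e_1,t_2),\quad\dots,\quad[e_U,b).
\]
If $U=0$ the piece is unchanged.

The region of a state outside $S_{i+1}$ avoids $S_{i+1}$. So the shortcut chain cannot skip $t_1$, and its next observed time is $e_1$. The same holds for the later uses. It follows that every step we have to count starts at a use of some level, or at a time inside a level-$J$ piece.

The \emph{range} of a piece is the number of distinct states visited in it. Let $W_i$ be the sum of the ranges of the level-$i$ pieces, so that $W_i\le\tau$. Our goal is to show that $\E W_i=O(R_j)$ for all $i$.

\emph{Returns.} In a level-$i$ piece $[a,b)$, let $Z$ be the number of distinct states of $T_i$ visited. Let $Y$ be the number of uses $t_k$ for which $X_{t_k}$ is visited again in $[e_k,b)$. Each state has at most one use that is not counted by $Y$, so $U\le Z+Y$. Write $U_i,Z_i,Y_i$ for the totals over all level-$i$ pieces.

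Given the batches and regions, the successive exit times are stopping times of the walk. By~\eqref{eq:basin} and the strong Markov property, $\E Y_i\le\eta\,\E U_i$. Hence
\begin{equation}\label{eq:returns}
\E U_i\le2\,\E Z_i\qquad\text{and}\qquad\E Y_i\le2\eta\,\E Z_i .
\end{equation}

\emph{The first level.} By~\eqref{eq:miss}, applied to the states other than $c_0$, the initial piece has range at most $R_j+1\le2R_j$, except with probability $e^{1-10L}$ given the walk. So $\E Z_j\le1+q_j\E W_j\le2$, and $\E U_j\le4$. Refinement produces $U_j+1$ pieces, each with range at most that of the initial piece. Thus $\E W_{j+1}=O(R_j)$.

\emph{Later levels.} Let $j<i\le J$. Let $\cE_i$ be the event that the walk visits more than $R_i$ distinct states in some time interval during which it avoids $S_i$. A union bound over starting times and~\eqref{eq:miss} give $\Pr[\cE_i\mid X]\le\tau e^{1-10L}$. By~\eqref{eq:tail},
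\begin{equation}\label{eq:longpiece}
\E[\tau\one_{\cE_i}]\le e^{-7L}.
\end{equation}

Now let $j<i<J$. Condition on the walk and on the batches and regions before level $i$. This determines $\cE_i$ and the level-$i$ pieces. Each state in these pieces joins $T_i$ independently with probability $q_i$. In particular $\E Z_i=q_i\E W_i$.

Consider a piece of range $K$. The total range of the pieces into which it is refined is at most $KY+D$, where $D$ is defined as follows.
\begin{itemize}
\item If $Z=0$, let $D=K$.
\item If $Z=1$, let $c$ be the one state of $T_i$ in the piece. Let $D$ be the number of states in the piece first visited before $c$ is, plus the number last visited after $c$ is. This bounds the total range of the first and last new pieces. There are at most $Y$ other new pieces. Given $Z=1$, the state $c$ is uniform among the $K$ states. Its rank in each of the two orders is therefore uniform, and $D$ has mean $K-1$.
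\item If $Z\ge2$, let $D=(Z+1)K$. This suffices because there are at most $Z+Y+1$ new pieces.
\end{itemize}
Note that $D$ does not depend on the regions of batch $i$. Its conditional mean is at most
\[
K+K\,\E[Z(Z-1)]\le K(1+q_i^2K^2).
\]
Outside $\cE_i$ we have $K\le R_i$. Summing over pieces and using~\eqref{eq:returns} and~\eqref{eq:longpiece},
\[
\E W_{i+1}\le(1+q_i^2R_i^2)\,\E W_i+R_i\,\E Y_i+e^{-7L}\le(1+120\eta^2L^2)\,\E W_i+e^{-7L}.
\]
Since $J\eta^2L^2\le4\eta L^3=4$, we obtain $\E W_i=O(R_j)$ for all $i$.

Finally, $R_J<1$, so the level-$J$ pieces are empty outside $\cE_J$. The expected number of steps is at most
\[
\E U_j+\sum_{j<i<J}2q_i\,\E W_i+e^{-7L}=O(LR_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Only the trace bound remains. Order the states by batch, with the states outside $S_J$ last, and apply Lemma~\ref{lem:trace} to the shortcut chain. A state is outside $S_J$ with probability at most $e^{1-10L}$, and then contributes at most $s$. It is in $T_j$ with probability at most $q_j$, and then Lemma~\ref{lem:climb} applies. Hence
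\[
\E\tr\mG^\circ\le 2+n\sum_{j<J}q_j\cdot O(LR_j)=O(nJ\eta L^2)+2=O(nL^3).\qedhere
\]
\end{proof}

\section{Sampling Transition Counts}\label{sec:recursion}

We first reduce one instance to an instance of small trace and a family of instances of smaller lifetime. We then apply this reduction recursively.

\subsection{Decomposing a Chain}\label{sec:decompose}

Let $\mQ$ have lifetime at most $s$. Let $1\le B<s$, and put $\alpha=B/s$. The routine $\textsc{Decompose}(\mQ,s,B)$ calls $\textsc{BuildRegions}(\mQ)$ and then builds the chains described here.

\paragraph{Passages.} Mark each step of a walk independently with probability $\alpha$. A \emph{passage} from $c$ is a walk from $c$, stopped after its first step that is marked or that leaves $A_c$. Every walk splits uniquely into consecutive passages.

Fix $c$ and write $A=A_c$. The expected number of steps that a passage from $c$ takes out of $x\in A$ is $g(x)$, where
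\begin{equation}\label{eq:g}
g=\one_c^\top+(1-\alpha)\,g\,\mQ_{AA}.
\end{equation}
Put $\alpha_y=\alpha$ for $y\in A$, and $\alpha_y=1$ otherwise. Let $e_1,\dots,e_k$ be a path in $A$ with $e_i=(x_{i-1},x_i)$ and $x_0=c$, and let $e=(x_k,y)$. The probability that the passage consists of $e_1,\dots,e_k,e$ is
\begin{equation}\label{eq:factor}
p_e\alpha_y\prod_{i=1}^k(1-\alpha)p_{e_i}
=\Big[g(x_k)\,p_e\,\alpha_y\Big]\cdot\left[\frac1{g(c)}\prod_{i=1}^k\frac{(1-\alpha)\,g(x_{i-1})\,p_{e_i}}{g(x_i)}\right].
\end{equation}

\paragraph{The ideal chains.} The first bracket in~\eqref{eq:factor} is the probability that the last arc of the passage is $e$. The \emph{coarse chain} has state set $V$. For each $c$ and each arc $e=(x,y)$ with $x\in A_c$, it has an arc from $c$ to $y$, labeled $(c,e)$, with probability $g(x)p_e\alpha_y$.

The second bracket is the probability of a walk of the classical time-reversed chain~\cite{Hun60}. This \emph{reverse chain} of $c$ has the states $v\in A$ with $g(v)>0$. For each arc $e=(x,v)$ between such states it has an arc $\bar e=(v,x)$ with probability $(1-\alpha)g(x)p_e/g(v)$. It also has an arc from $c$ to the sink with probability $1/g(c)$. The probabilities out of each state sum to one by~\eqref{eq:g}.

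Consider the following \emph{two-stage experiment}.
\begin{enumerate}
\item Sample the counts $N'$ of the coarse chain, starting from $\sigma$.
\item Let $\sigma_c(x)$ be the sum of $N'(c,e)$ over the arcs $e$ with tail $x$. Independently for each $c$, sample the counts $N_c$ of the reverse chain of $c$, starting from $\sigma_c$. Output
\begin{equation}\label{eq:assemble}
N(e)=\sum_c\big(N'(c,e)+N_c(\bar e)\big).
\end{equation}
\end{enumerate}
Given the labeled coarse walks, the passages are independent. So by~\eqref{eq:factor}, the output has exactly the law $\Counts(\mQ,\sigma)$.

\paragraph{The computed chains.} Let $\delta=e^{-9L}$. For each $c$, one solve on $A_c$ gives $\tilde g$ with $g-\delta^2\le\tilde g\le g$. Keep the states $x\in A_c$ with $\tilde g(x)\ge\delta$. These include $c$. A kept state has $\tilde g(x)\ge(1-\delta)g(x)$, and a discarded state has $g(x)\le2\delta$.

The computed coarse chain $\mQ'$ gives the arc $(c,e)$, for $e=(x,y)$ with $x$ kept, probability $\tilde g(x)p_e\alpha_y$. The computed reverse chain $\mQ_c$ has the kept states. For $e=(x,v)$ between kept states, it gives $\bar e$ probability $(1-\delta)(1-\alpha)\tilde g(x)p_e/\tilde g(v)$. In both chains, all remaining probability goes on an unlabeled arc to the sink.

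Each labeled arc that we keep has between $1-2\delta$ and $1$ times its ideal probability. So a walk of a computed chain can be realized as an ideal walk that may be sent to the sink early.

\begin{lemma}[Decomposition]\label{lem:decompose}
$\textsc{Decompose}(\mQ,s,B)$ takes expected time $\Ot(m)$. For a suitable $\Gamma=L^{O(1)}$, its output has the following properties.
\begin{enumerate}
\item The chains $\mQ'$ and $\mQ_c$ have at most $n$ states each, and total size at most $\Gamma m$.
\item The chain $\mQ'$ has lifetime at most $s$, and its Green's function satisfies $\E\tr\mG'\le\Gamma nB/4$.
\item Each $\mQ_c$ has lifetime at most $\Gamma s/B$.
\item Fix any outcome of the routine and any $\sigma$. With the computed chains, the output of the two-stage experiment is within total variation distance $e^{-5L}$ of $\Counts(\mQ,\sigma)$. Moreover, $\Pr[\,|N'|>40sL|\sigma|\,]\le e^{-5L}$.
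\end{enumerate}
\end{lemma}

\begin{proof}
The work done for $c$, and the number of arcs created for it, are nearly linear in the number of arcs with tail in $A_c$. So the running time and Property 1 follow from Theorem~\ref{thm:regions}.

For Properties 2 and 3 it suffices to consider the ideal chains. Every passage has at least one step, so the coarse lifetime is at most $s$. A walk has at most $\alpha s=B$ marks in expectation. From its start, or from any mark, until the next mark, the coarse chain follows the shortcut chain. By~\eqref{eq:green}, each such stretch makes at most $\mG^\circ(c,c)$ coarse visits to $c$ in expectation. Hence $\mG'(c,c)\le(1+B)\mG^\circ(c,c)$, and Theorem~\ref{thm:regions} gives Property 2.

Start the reverse chain at a kept state $v$. By~\eqref{eq:factor}, the probability that it takes at least $k$ steps before its final step to the sink is
\[
\frac1{g(v)}\sum_{i\ge k}(1-\alpha)^i\,\mQ_{AA}^i(c,v)\le\frac{(1-\alpha)^k}{\alpha\delta}.
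\]
Since $\alpha\ge e^{-L}$, the expected length is $O(L/\alpha)$. This is Property 3.

For Property 4, couple the computed experiment with the ideal one. They agree unless some walk is sent to the sink early. The ideal walks contain at most $s|\sigma|$ steps and at most $s|\sigma|$ passages in expectation. Each passage takes a step out of a discarded state with probability at most $2n\delta$. Apart from this, each step causes early absorption with probability at most $2\delta$. So the experiments disagree with probability at most $(2n+2)\delta s|\sigma|\le e^{-5L}$. The bound on $|N'|$ follows from~\eqref{eq:tail} with $i=10L$ and a union bound over the walks.
\end{proof}

\subsection{The Recursive Sampler}\label{sec:solver}

Let $n,m,s,k,\epsilon$ be the parameters of Theorem~\ref{thm:absorb}. We may assume $n\ge2$. For a large absolute constant $C_0$, set
\[
L=\big\lceil C_0\log^2(msk/\epsilon)\big\rceil,\qquad B_0=\Gamma\cdot2^{\lceil\sqrt{\log n\log L}\,\rceil}.
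\]
The values $n$, $L$, $\Gamma$ and $B_0$ stay fixed throughout the recursion in Figure~\ref{fig:sample}. Step 2 is the main case. Step 3 serves to bring a very large lifetime down to a polynomial one.

\begin{figure}[ht]
\algbox{
$\textsc{Sample}(\mQ,\sigma,s)$

\textbf{Input:} an absorbing chain $\mQ$ of lifetime at most $s$, and a start vector $\sigma$.
\begin{enumerate}
\item If $s\le B_0$, return $\textsc{Fire}(\mQ,\sigma)$.
\item If $s\le(n\Gamma)^4$, set $B=B_0$. Call $\textsc{Decompose}(\mQ,s,B)$, and let $N'=\textsc{Fire}(\mQ',\sigma)$.
\item Otherwise set $B=\sqrt s$. Repeat $\textsc{Decompose}(\mQ,s,B)$ until one solve for $\mG'\one$ certifies that $\mQ'$ has lifetime at most $s^{3/4}$. Let $N'=\textsc{Sample}(\mQ',\sigma,s^{3/4})$.
\item If $|N'|>40sL|\sigma|$, return the zero vector.
\item Compute the vectors $\sigma_c$ from $N'$. For each $c$, let $N_c=\textsc{Sample}(\mQ_c,\sigma_c,\Gamma s/B)$.
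\item Return the vector $N$ given by~\eqref{eq:assemble}.
\end{enumerate}}
\caption{The recursive sampler.}\label{fig:sample}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:absorb}]
\emph{Depth and size.} After Step 3, every recursive call has lifetime bound at most $s^{3/4}$, since $\Gamma\le s^{1/4}$. So this step occurs $O(\log L)$ times along any branch. After Step 2, the lifetime bound falls by the factor $B_0/\Gamma$. So that step occurs at most
\[
1+\frac{4\log(n\Gamma)}{\log(B_0/\Gamma)}=O\left(\sqrt{\log n/\log L}+\log L\right)
\]
times along any branch. Each level multiplies the total size by at most $\Gamma$. Thus the total size of all the chains ever constructed is at most
\begin{equation}\label{eq:size}
m\cdot2^{O(\sqrt{\log n\log L}+\log^2L)}.
\end{equation}

\emph{The standing assumptions.} For large $C_0$ the quantity~\eqref{eq:size} is at most $e^L$. It also bounds the number of calls. Lifetime bounds at least halve at each level, so the depth is $O(\log s)$. By Step 4, every call has at most $k(40sL)^{O(\log s)}$ walks, which is at most $e^L$ for large $C_0$. The assumptions of Section~\ref{sec:prelim} therefore hold in every call.

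\emph{Accuracy.} Suppose that the recursive calls made by one invocation of \textsc{Sample} were exact. Its error would then be at most $3e^{-5L}$: one term comes from Theorem~\ref{thm:fire} and two from Property 4 of Lemma~\ref{lem:decompose}. Replacing an exact call by an approximate one adds at most the error of that call. By induction, the total error is at most $3e^{-5L}\cdot e^L\le\epsilon$.

\emph{Running time.} In Step 3, the lifetime of $\mQ'$ is at most $\tr\mG'$. This has expectation at most $\Gamma n\sqrt s/4\le s^{3/4}/4$. So each attempt succeeds with probability at least $1/2$.

Consider a call on a chain of size $m'$. That chain has at most $m'$ states. In Step 1 its trace is at most $m'B_0$. In Step 2 the coarse chain has expected trace at most $\Gamma m'B_0$. So the call takes expected time $\Ot(m'B_0)$, apart from its recursive calls. Sum this using~\eqref{eq:size}, and note that $\log L=O(\log\ell)$.
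\end{proof}

\subsection{Walks of Fixed Length}

The counts of a walk reveal its length. This lets us approach a prescribed time by a sequence of geometric stretches.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mP$ be the transition matrix, and let $\Lambda=\lceil C\ell\rceil$ for a large constant $C$. Suppose that $t'\ge2\Lambda$ steps remain. Put $\beta=\Lambda/t'$, and consider the absorbing chain $(1-\beta)\mP$. It has size at most $2m$ and lifetime $1/\beta\le t$.

Use Theorem~\ref{thm:absorb}, with error $e^{-\Lambda}$, to sample the counts of one walk of this chain from the current state. The tail of the arc used to enter the sink is the new current state. The other counts are those of $K$ steps of $\mP$, where $K$ is independent of the trajectory and $\Pr[K\ge i]=(1-\beta)^i$. Add these counts to the output, and subtract $K$ from $t'$. Once $t'<2\Lambda$, take the remaining steps directly. Give up if some $K$ exceeds $t'$, or if $16\Lambda^2$ rounds do not suffice.

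Suppose first that the samples are exact. Whether we give up then depends only on the lengths. Conditioned on not giving up, the output has exactly the required law. In each round $\Pr[K>t']\le e^{-\Lambda}$. Since $\beta\le1/2$, we also have $K\ge t'/(2\Lambda)$ with probability at least $1/4$. At most $2\Lambda^2$ rounds of this kind are needed. By a Chernoff bound, we run out of rounds with probability at most $e^{-\Lambda^2/2}$.

Including the sampling errors, the total error is at most $32\Lambda^2e^{-\Lambda}+e^{-\Lambda^2/2}\le\epsilon$. The factor $16\Lambda^2$ in the running time is absorbed in~\eqref{eq:time}.
\end{proof}

\begin{corollary}[Continuous Time]\label{cor:ct}
Suppose we are given a continuous-time chain with $n$ states and at most $m$ nonzero rates, where $m\ge n$, and with total jump rate at most $\lambda$ at each state. Given a start state, $T>0$ and $0<\epsilon\le1/2$, we can jointly sample all jump counts and occupation times on $[0,T]$, within total variation distance $\epsilon$. The expected time is $\mathcal{T}(m,n,\ell)$, where $\ell=2+\log(m(1+\lambda T)/\epsilon)$.
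\end{corollary}

\begin{proof}
Add loops so that every state has total rate $\lambda$. The number $t$ of jumps is then Poisson with mean $\lambda T$. Sample it, and give up if $t>2\lambda T/\epsilon$, which has probability at most $\epsilon/2$. Apply Theorem~\ref{thm:main} to the jump chain with error $\epsilon/2$.

The $t+1$ holding times are uniform spacings of $[0,T]$, independent of the states visited. So the occupation times of the visited states are $T$ times a Dirichlet vector, whose parameters are the numbers of visits. The counts determine these parameters, and at most $n$ gamma variables generate the vector. Finally, discard the counts of the added loops.
\end{proof}

\appendix
\section{Computing a Single Transition Probability}\label{sec:hard}

Theorem~\ref{thm:main} samples from a row of $\mP^t$ with inverse-polynomial error in almost-linear time. Here we show that computing one entry of that row to such accuracy appears to be harder.

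\begin{proposition}\label{prop:hard}
Suppose that, for every Markov chain with $m$ nonzero transition probabilities and every $t\le m$, a given entry of $\mP^t$ can be computed to additive error $m^{-2}$ in time $m^{1+o(1)}$. Then triangles in $k$-vertex graphs can be detected in time $k^{2+o(1)}$.
\end{proposition}

\begin{proof}
Let $\mA$ be the adjacency matrix of the graph. The chain has states $x,y,z$, and states $(a,i)$ and $(a,i)'$ for $1\le a,i\le k$. Its transitions are as follows. All unassigned probability, including that at $y$ and $z$, goes to $z$.
\begin{itemize}
\item From $x$, move to $(a,i)$ with probability $\mA_{ia}/k^2$.
\item From $(a,i)$ with $i>1$, move to $(a,i-1)$.
\item From $(a,1)$, move to $(b,k)'$ with probability $\mA_{ab}/k$.
\item From $(b,j)'$, move to $(b,j-1)'$ with probability $1-1/j$, and to $y$ with probability $\mA_{bj}/j$.
\end{itemize}
A walk that enters $(b,k)'$ leaves the primed states from a uniformly random index $j$. If it first moved to $(a,i)$ and it reaches $y$, then it does so at time $k+2+i-j$. Therefore
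\[
\mP^{k+2}(x,y)=\frac1{k^4}\sum_{i,a,b}\mA_{ia}\mA_{ab}\mA_{bi}=\frac{\tr\mA^3}{k^4}.
\]
This is zero if the graph has no triangle, and at least $6k^{-4}$ otherwise. The chain has $k^2\le m=O(k^2)$, so additive error $m^{-2}$ distinguishes the two cases.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{APPSV23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In \emph{FOCS}, 2023. arXiv:2301.13541.

\bibitem{Ana26} N.~Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566.

\bibitem{AB14} M.~Ath\`enes and V.~V. Bulatov. Path factorization approach to stochastic simulations. \emph{Physical Review Letters}, 113:230601, 2014.

\bibitem{Coh97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55, 1997.

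\bibitem{CKK18} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{FOCS}, 2018. arXiv:1811.10722.

\bibitem{CKP17} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{STOC}, 2017. arXiv:1611.00755.

\bibitem{CKP16} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In \emph{FOCS}, 2016. arXiv:1608.03270.

\bibitem{Dev86} L.~Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{DF91} P.~Diaconis and W.~Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. \emph{Rend. Sem. Mat. Univ. Politec. Torino}, 49, 1991.

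\bibitem{FGY25} A.~Farfan, M.~Ghadiri, and J.~Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570.

\bibitem{FLP10} A.~Fey, L.~Levine, and Y.~Peres. Growth rates and explosions in sandpiles. \emph{Journal of Statistical Physics}, 138, 2010.

\bibitem{FL13} T.~Friedrich and L.~Levine. Fast simulation of large-scale growth models. \emph{Random Structures \& Algorithms}, 42, 2013.

\bibitem{Hun60} G.~A. Hunt. Markoff chains and Martin boundaries. \emph{Illinois Journal of Mathematics}, 4, 1960.

\bibitem{KM09} J.~Kelner and A.~M\k{a}dry. Faster generation of random spanning trees. In \emph{FOCS}, 2009.

\bibitem{MST15} A.~M\k{a}dry, D.~Straszak, and J.~Tarnawski. Fast generation of random spanning trees and the effective resistance metric. In \emph{SODA}, 2015.

\bibitem{OSV12} L.~Orecchia, S.~Sachdeva, and N.~K. Vishnoi. Approximating the exponential, the Lanczos method and an $\widetilde O(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.

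\bibitem{Tours26} Sampling directed Eulerian tours in $\widetilde O(m)$ time. Preprint, arXiv:2612.48814.

\bibitem{Sch18} A.~Schild. An almost-linear time algorithm for uniform random spanning tree generation. In \emph{STOC}, 2018.

\bibitem{Sweep26} Subnetwork sweeping of continuous-time Markov chains. Preprint, arXiv:2612.07833.

\bibitem{TZ05} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{Journal of the ACM}, 52, 2005.

\bibitem{Whi55} P.~Whittle. Some distribution and moment formulae for the Markov chain. \emph{Journal of the Royal Statistical Society, Series B}, 17, 1955.

\bibitem{Wil96} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

\end{thebibliography}

\end{document}
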